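# Inverse Filtering from the Mean State Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic methods for inverting the filter of a *hidden Markov model* (HMM) take whole posterior vectors as input, whereas a device often displays only a mean state estimate. We ask whether the mean is enough. Suppose that the transition matrix is known and positive, and that the sensor's log-likelihood ratios are affine in the quantity being averaged. We show that the means then asymptotically reveal *i)* the observations, *ii)* the full posteriors, and *iii)* the sensor. One number per time step can suffice, however many states there are. The reconstruction is recursive, converges globally, tolerates noise, and with suitable tuning attains the optimal rate $N^{-1/2}$ for the sensor. We also prove that, for any stationary signal of finite variance in white Gaussian noise, the filtered means generate the same filtration as the observations, provided that the signal is never perfectly predictable. Among posterior expectations in an HMM, only affine images of the mean always have this property.

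## 1 Introduction

The HMM filter turns noisy observations of a Markov chain into posterior distributions of its state. Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed that it can be inverted: with known dynamics, two consecutive posteriors expose the likelihood of the observation made between them.

In their sleep-staging experiment, the posteriors are displayed by assigning equidistant numbers to the sleep stages and plotting the mean [1, Fig. 1]. The inversion, however, is run on the full vectors. This suggests the following question:

> *If an HMM filter with known dynamics discloses only its mean state estimates, can its observations, its posteriors and its sensor still be reconstructed?*

**Applications** A filtered heart rate, a sleep-depth curve and a tracked position are all point estimates. A positive answer makes such outputs usable for calibrating an encapsulated sensor. It also shows that withholding the rest of the posterior need not protect the raw measurements.

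**Our contributions** The results all concern a second filter, run alongside the device, whose observations are chosen to reproduce the reported means.

1. We prove a passivity inequality for the HMM filter. It implies that the second filter recovers the observations and posteriors exponentially fast when the sensor is known. With a simple adaptation rule, it also learns an unknown sensor. No genericity assumption or good initial guess is needed.

2. We bound the effect of noise and rounding in the reports. For a known sensor, the bound does not involve the mixing time, and the number of states enters only through a logarithmic transient.

3. For Gaussian sensors, we extend invertibility from Markov chains to all stationary signals of finite variance. We then show that it can fail for every posterior expectation that is not an affine image of the mean.

**Related work** The method of [1] was extended to unknown dynamics in [2], again from full posteriors and under rank conditions. Linear Gaussian models are treated in [3]. The inverse filters of [4, 5] accept partial outputs, but are given the true state sequence, and the exact HMM version in [4] has a support that grows exponentially with time. We use neither full posteriors nor true states. In exchange, our guarantees are asymptotic and, unlike those of [2], require the filter to be matched to the data.

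For Gaussian signals, Theorem 4 follows from spectral factorization, in the spirit of Kalman's return-difference inequality [6]. The nearest nonlinear question that we know of is the *innovations problem* [7, 8], which asks whether the residuals of a filter determine its observations. We ask this of the estimates. For independent states, identifying the sensor from a scalar mean corresponds to uniqueness of the potentials of a martingale Schrödinger bridge [9].

Several proof ideas are borrowed. The decrease of relative entropy between two filters fed the *same* observations is in [10, 11], and the three-point identity is in [12, 13]. Relative entropy serves as a storage function for replicator dynamics in [14]. Passivity is a classical route to convergence in adaptive estimation [15]. The entropy balance in our converse follows the pattern of data-rate theorems [16].

## 2 Preliminaries

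This section sets up the model, the problems and the assumptions. We write $|\cdot|$ for the Euclidean norm, $D(\cdot\|\cdot)$ for relative entropy, $e_i$ for the $i$th basis vector and $\mathbb 1$ for the all-ones vector. Also, $\operatorname{osc}(u)=\max_i u_i-\min_i u_i$. Exponentials, logarithms and ratios of vectors are elementwise. For a probability vector $p$, let

$$p\odot u=\frac{\operatorname{diag}(e^u)\,p}{p^Te^u},\qquad \Sigma(p)=\operatorname{diag}(p)-pp^T .$$

### 2.1 The HMM filter and the mean state estimate

The chain $x_k\in\{1,\dots,X\}$ has transition matrix $P$ and initial distribution $\pi_0$. In state $i$, the observation $y_k$ has law $B_i(dy)=[b_y]_i\,\nu(dy)$, where $b_y>0$ is the likelihood vector and $\nu$ is a reference measure. We abbreviate $\int f\,dB_i$ to $B_if$. The HMM filter is

$$p_k=P^T\pi_{k-1},\qquad \pi_k=p_k\odot u_k,\qquad u_k=\log b_{y_k}. \tag{1}$$

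State $i$ carries a value $h_i\in\mathbb R^d$. We put $H=[h_1\dots h_X]$ and take $[\mathbb 1\;\,H^T]$ to have full column rank. The device reports the *mean state estimate*

$$z_k=H\pi_k=\mathbb E[h_{x_k}\mid y_1,\dots,y_k]. \tag{2}$$

The leading example is $d=1$ and $h_i=i$.

### 2.2 Problem formulations

In each problem, $\pi_0$ is unknown and the estimates at time $k$ may use only the reports up to time $k$.

**Problem 1** (Unknown observations). *From $\mathcal D=\{P,H,B,\{z_k\}_{k\ge1}\}$, estimate the observations $y_k$ and the posteriors $\pi_k$.*

**Problem 2** (Unknown sensor and observations). *From $\mathcal D=\{P,H,\{z_k\}_{k\ge1}\}$, estimate $y_k$, $\pi_k$ and the sensor $B$.*

**Problem 3** (Noise-corrupted reports). *Solve Problems 1 and 2 with $z_k$ replaced by $\tilde z_k=z_k+w_k$.*

### 2.3 Inverse filtering as a stability problem

Our inverse filters have the form

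$$q_k=P^T\hat\pi_{k-1},\qquad \hat\pi_k=q_k\odot\hat u_k,\qquad \hat\pi_0=\mathbb 1/X, \tag{3}$$

where $\hat u_k$ is chosen to explain the latest report. An error in $\hat\pi_{k-1}$ causes an error in $\hat u_k$, which is fed back into $\hat\pi_k$. Ordinary filter stability does not control this loop, because (1) and (3) process different observations. For linear systems, stability of this loop is the *minimum-phase* property. Section 5.2 shows that the obstacle is real, even when every single update is invertible.

### 2.4 Assumptions

**Assumption 1** (Ergodicity). *$\varepsilon=\min_{i,j}[P]_{ij}>0$.*

Let $\kappa=1-\sum_j\min_i[P]_{ij}$. Under Assumption 1, $\kappa<1$ and $P$ has a unique stationary distribution $\mu>0$.

The second assumption says that the device averages the same quantity that its sensor responds to.

**Assumption 2** (Aligned sensor). *The observations can be coded as points of $\mathbb R^d$ so that, for some $a\in\mathbb R^X$,*

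$$B_i(dy)=\exp(h_i^Ty+a_i)\,\nu(dy). \tag{4}$$

Thus $u_k=H^Ty_k+a$. The measure $\nu$ may be discrete or continuous, and no moments are required. With $d=1$, the assumption covers:

- readings of $h_{x_k}$ in Gaussian noise, with any gain, offset and variance;
- Poisson counts whose log-rate is affine in $h_{x_k}$;
- finite alphabets with $[B]_{ij}=\exp(a_i+c_j+h_it_j)$, where symbol $j$ is coded as $t_j$.

In Problem 2, we are not told which family is in use.

Every informative positive $X\times Y$ observation matrix satisfies (4) for some $H$ with $d\le\min(X,Y)-1$: let the rows of $H$ span the log-likelihood ratios modulo constants. Symbols with parallel likelihoods then share a code. When $d=X-1$, the report is equivalent to the full posterior, as in [1]. For smaller $d$ the assumption is a restriction, and we do not claim that the sleep-staging sensor of [1] satisfies it with $d=1$.

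Translating the code $y$ and rescaling $\nu$ adds an arbitrary element of the range of $[\mathbb 1\;\,H^T]$ to $a$, without affecting the posteriors. We remove this ambiguity by requiring

$$a\in V=\{u\in\mathbb R^X:\mathbb 1^Tu=0,\ Hu=0\}.$$

## 3 Solution from the mean state estimate without noise

We begin with two lemmas. All proofs are in Appendix A.

Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$ and any auxiliary randomness independent of the HMM. For $\mathcal F_k$-measurable inputs $\hat u_k$ to (3), define

$$D_k=D(\pi_k\|\hat\pi_k),\qquad \ell_k=D(\hat\pi_k\|q_k\odot u_k),\qquad s_k=(\hat\pi_k-\pi_k)^T(\hat u_k-u_k).$$

**Lemma 1** (Passivity). *For every transition matrix and every such input sequence,*

$$\mathbb E[D_k+\ell_k-s_k\mid\mathcal F_{k-1}]=D(p_k\|q_k)-D(f_k\|\hat f_k)\le\kappa D_{k-1}, \tag{5}$$

*where $f_k=\sum_i[p_k]_iB_i$ and $\hat f_k=\sum_i[q_k]_iB_i$.*

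In expectation, the two filters can therefore separate only through the term $s_k$. The second lemma provides an input that makes this term vanish when the sensor is known.

**Lemma 2.** *Let $r>0$ be a probability vector, and let $z$ be interior to the convex hull of the $h_i$. There is a unique $t=t(r,z)\in\mathbb R^d$ with $H(r\odot H^Tt)=z$. Moreover,*

$$|t(r\odot u,z)-t(r,z)|\le\chi\operatorname{osc}(u)\qquad\text{for all }u\in\mathbb R^X,$$

*where $\chi$ depends only on $H$. For $h_i=i$, one can take $\chi=1$.*

Given an estimate $\hat a_k$ of $a$, we run (3) with

$$\hat y_k=t(q_k\odot\hat a_k,\,z_k),\qquad \hat u_k=H^T\hat y_k+\hat a_k. \tag{6}$$

This enforces $H\hat\pi_k=z_k$. For $d=1$, each step costs one matrix-vector product and the solution of one monotone scalar equation.

### 3.1 Solution with unknown observations

In Problem 1, take $\hat a_k=a$. Then $s_k=(H\hat\pi_k-H\pi_k)^T(\hat y_k-y_k)=0$.

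**Theorem 1.** *Under Assumptions 1 and 2, for every $\pi_0$ and $k\ge1$,*

$$\mathbb E D_k\le\kappa^k\log X,\qquad \mathbb E|\hat y_k-y_k|^2\le2\chi^2\varepsilon^{-2}\kappa^k\log X .$$

*If the alphabet is finite, then almost surely the symbol nearest to $\hat y_k$ equals $y_k$ for all but finitely many $k$.*

The first bound is the same one that (5) gives for a filter with a uniform prior that is handed the true observations.

### 3.2 Solution with unknown sensor and observations

True posteriors average to $\mu$ over time. We adjust $\hat a_k$ until the reconstructed ones do too. Starting from $\hat a_1=0$, let

$$\hat a_{k+1}=\operatorname{Proj}_k\Big(\hat a_k-\frac{\gamma_k}{k}(\hat\pi_k-\mu)\Big), \tag{7}$$

where $\operatorname{Proj}_k$ is the Euclidean projection onto $\{u\in V:|u|\le R_k\}$. After $N$ reports, estimate the sensor by the weighted empirical measures

$$\hat B_i=\frac{\sum_{k\le N}[\hat\pi_k]_i\,\delta_{\hat y_k}}{\sum_{k\le N}[\hat\pi_k]_i}. \tag{8}$$

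**Theorem 2.** *Let Assumptions 1 and 2 hold, and use either of the following tunings:*

*i) $\gamma_k=1+\log k$ and $R_k=\gamma_k^{1/3}$, which requires no knowledge of the sensor;*

*ii) $R_k=R\ge|a|$ and $\gamma_k=\gamma$, with $\gamma$ sufficiently large in terms of $P$, $H$, $B$ and $R$.*

*Then there is a constant $C$, independent of $k$, $N$ and $\pi_0$, such that*

$$\mathbb E\big[\,|\hat a_k-a|^2+|\hat y_k-y_k|^2+D_k\,\big]\le C\gamma_k^2/k \tag{9}$$

*and, for every state $i$ and every 1-Lipschitz function $f$ with $|f|\le1$,*

$$\mathbb E|\hat B_if-B_if|\le C\gamma_N/\sqrt N. \tag{10}$$

In particular, given $P$ and $H$, the law of the reports identifies *every* aligned sensor. Neither $P$ nor $B$ needs to have full rank.

**Remark 1.** The rate $N^{-1/2}$ is optimal when $\nu$ has more than $X$ support points. In that case, some nonzero combination $\varphi$ of $X+1$ disjoint Lipschitz bumps around support points has $B_i\varphi=0$ for all $i$. For small $\delta$, the sensor $(1+\delta\varphi)B_i$ satisfies (4) with the same $a$, so it uses the same filter. It changes $B_i\varphi$ by $\delta B_i\varphi^2$, while the relative entropy between the two laws of $N$ samples is $O(N\delta^2)$. Le Cam's two-point argument, with $\delta$ of order $N^{-1/2}$, gives the lower bound.

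## 4 Solution from the mean state estimate with noise

A noisy report may fall outside the convex hull of the $h_i$, in which case it cannot be matched exactly. We handle this by constraining the reconstructed observation.

**Assumption 3** (Noise model). *The observations lie in a known compact convex set $K\subset\mathbb R^d$. The error $w_k$ is square integrable and $\mathcal F_k$-measurable.*

The errors may be biased, correlated, or chosen by an adversary who knows the observations so far. Rounding is a special case. We replace the first equation of (6) by the concave program

$$\hat y_k=\arg\max_{y\in K}\ \Big\{y^T\tilde z_k-\log\big(q_k^Te^{H^Ty+\hat a_k}\big)\Big\}. \tag{11}$$

The smallest one-step sensitivity of the report to the observation is

$$v=\min_{i,\ y\in K}\lambda_{\min}\Big(H\,\Sigma\big((P^Te_i)\odot(H^Ty+a)\big)H^T\Big).$$

It is positive whenever the values $h_j$ of the successors of each state affinely span $\mathbb R^d$.

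**Theorem 3.** *Let Assumptions 2 and 3 hold.*

*i) Take $\hat a_k=a$. For every $P$ with $v>0$, ergodic or not, and every $N$,*

$$\Big(\sum_{k\le N}\mathbb E|\hat y_k-y_k|^2\Big)^{1/2}\le\frac2v\Big(\sum_{k\le N}\mathbb E|w_k|^2\Big)^{1/2}+\Big(\frac{2\log X}{v}\Big)^{1/2}. \tag{12}$$

*ii) Suppose that Assumption 1 holds and that $\mathbb E|w_k|^2\le\sigma^2$ for all $k$. Use (7) with constants $R\ge|a|$ and $\gamma$ sufficiently large. Then the left-hand sides of (9) and (10) are at most $C(k^{-1}+\sigma^2)$ and $C(N^{-1/2}+\sigma)$, respectively. Neither $C$ nor the threshold for $\gamma$ depends on $\sigma$.*

For comparison, if $\pi_{k-1}$ were disclosed, a single inversion of the update would have worst-case sensitivity $1/v$. The long-run gain in (12) is only twice that, however long the memory of the filter.

## 5 Invertibility results for Gaussian sensors

We now ask how far the phenomenon extends, and whether it is special to the mean. In this section time runs over $\mathbb Z$, the processes are stationary, and $\mathcal F_k$ is generated by $\{y_j\}_{j\le k}$. Equalities of $\sigma$-fields are modulo null sets. The noise $n_k$ is i.i.d. standard Gaussian and independent of the signal, and $\tau>0$.

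### 5.1 The mean loses no information

**Theorem 4.** *Let $\{x_k\}$ be any real stationary process of finite variance. Let $y_k=x_k+\tau n_k$ and $z_k=\mathbb E[x_k\mid\mathcal F_k]$. Then $\{z_j\}_{j\le k}$ generates $\mathcal F_k$ if and only if $\operatorname{Var}(x_0\mid\mathcal F_{-1})>0$ almost surely.*

The signal need not be Markov, mixing, bounded or finite-valued.

### 5.2 Every other posterior expectation can lose information

**Theorem 5.** *Fix real numbers $h_1<\dots<h_X$, with $X\ge2$, and a vector $g\in\mathbb R^X$. For a stationary chain with transition matrix $P$, let $y_k=h_{x_k}+\tau n_k$ and $\zeta_k=\mathbb E[g_{x_k}\mid\mathcal F_k]$. The following are equivalent:*

*i) $\{\zeta_j\}_{j\le k}$ generates $\mathcal F_k$ for every positive $P$ and every $\tau>0$;*

*ii) $g_i=\alpha+\beta h_i$ for all $i$, for some $\alpha$ and some $\beta\ne0$.*

For example, take three states with values $1,2,3$. The posterior probability of state 3 and the posterior second moment are both strictly increasing in the latest observation, just as the mean is. Yet for each of them there is an HMM in which the entire past of exact reports fails to determine that observation.

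## 6 Conclusions

For aligned sensors, the mean state estimates reveal the observations, the posteriors and the sensor. The reason is passivity. Once the means are matched, an error in the reconstructed observation contributes nothing to $s_k$, and so cannot drive the two filters apart. For Gaussian sensors, the mean is the only scalar posterior expectation, up to affine changes, that is always causally invertible.

Unknown dynamics and mismatched filters remain open. Theorem 5 also leaves open whether other estimates can be inverted with the help of future reports.

## A Proofs

We use the following standard facts [17]: the chain rule, data processing, joint convexity of $D$, Pinsker's inequality $\|p-q\|_1^2\le2D(p\|q)$, and continuity of mutual information along increasing $\sigma$-fields. Differential entropy is denoted $\operatorname{Ent}$. The constant $C$ may change from line to line. We also use that

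$$\operatorname{osc}\big(\log(q/p)\big)\le\|p-q\|_1/c\qquad\text{if }p,q\ge c>0\text{ elementwise}. \tag{13}$$

### A.1 Proof of Lemma 1

Let $r=q_k\odot u_k$. The support of $r$ equals that of $\hat\pi_k$ and contains that of $\pi_k$. On it, $\log(\hat\pi_k/r)$ equals $\hat u_k-u_k$ plus a constant. Hence

$$D_k+\ell_k=D(\pi_k\|r)+(\hat\pi_k-\pi_k)^T\log(\hat\pi_k/r)=D(\pi_k\|r)+s_k. \tag{14}$$

Condition on $\mathcal F_{k-1}$. The joint laws $[p_k]_iB_i(dy)$ and $[q_k]_iB_i(dy)$ have relative entropy $D(p_k\|q_k)$. Their $y$-marginals are $f_k$ and $\hat f_k$, and their conditional laws given $y=y_k$ are $\pi_k$ and $r$. Since $y_k$ has law $f_k$, the chain rule and (14) give the equality in (5).

Next, write $P=(1-\kappa)\mathbb 1\rho^T+\kappa Q$, with $\rho$ a probability vector and $Q$ row-stochastic. Joint convexity and data processing give

$$D(p_k\|q_k)\le\kappa D(Q^T\pi_{k-1}\|Q^T\hat\pi_{k-1})\le\kappa D_{k-1}.\qquad\square$$

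### A.2 Proof of Lemma 2

The function $t\mapsto\log\sum_ir_ie^{t^T(h_i-z)}$ is strictly convex, and it tends to infinity with $|t|$ because $z$ is interior. Its unique critical point is $t(r,z)$.

For $\alpha\in[0,1]$, let $t_\alpha=t(r\odot\alpha u,z)$ and $\rho=r\odot(\alpha u+H^Tt_\alpha)$. Implicit differentiation gives

$$-\frac{dt_\alpha}{d\alpha}=\big(H\Sigma(\rho)H^T\big)^{-1}H\Sigma(\rho)u .$$

This is the slope in the $\rho$-weighted least-squares fit of $u$ by the columns of $A=[\mathbb 1\;\,H^T]$. By Cramer's rule and the Cauchy–Binet formula (see [18]), the coefficient vector of that fit is a convex combination of the vectors $A_J^{-1}u_J$. Here $J$ ranges over the sets of $d+1$ rows for which $A_J$ is invertible, and the weights are proportional to $\det(A_J)^2\prod_{i\in J}\rho_i$.

The slope part of each $A_J^{-1}u_J$ is linear in $u$ and vanishes on constants. There are finitely many $J$, so all these slopes have norm at most $\chi\operatorname{osc}(u)$ for some $\chi=\chi(H)$. Integrating over $\alpha$ proves the bound. For $h_i=i$, the slopes are $(u_i-u_j)/(i-j)$, so $\chi=1$ works. $\square$

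### A.3 Proof of Theorem 1

Since $s_k=0$ and $D_0\le\log X$, Lemma 1 gives the first bound.

Write $\theta_k=\hat a_k-a$, which is zero here but not in the next proof. We have $y_k=t(p_k\odot a,z_k)$ and $p_k,q_k\ge\varepsilon$. Apply Lemma 2 with $u=\log(q_k/p_k)+\theta_k$. With (13) and Pinsker's inequality, this yields

$$|\hat y_k-y_k|\le\chi\Big(\varepsilon^{-1}\sqrt{2\kappa D_{k-1}}+\sqrt2\,|\theta_k|\Big). \tag{15}$$

The second bound follows. It is summable in $k$, so $\hat y_k-y_k\to0$ almost surely, which proves the last claim. $\square$

### A.4 Proof of Theorem 2

Put $\eta_k=\gamma_k/k$, $\Theta_k=\mathbb E|\theta_k|^2$ and $\bar D_k=\mathbb ED_k$. In both tunings, $\gamma_k\ge1$ and $R_k$ are nondecreasing, and $\eta_k$ is nonincreasing. The error $\theta_k$ is $\mathcal F_{k-1}$-measurable, lies in $V$, and has norm at most $R_k+|a|$. Since $H\hat\pi_k=H\pi_k$, Lemma 1 gives

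$$\bar D_k+\mathbb E\ell_k\le\kappa\bar D_{k-1}+\mathbb E\big[(\hat\pi_k-\pi_k)^T\theta_k\big]. \tag{16}$$

In particular, each $\bar D_k$ is bounded uniformly in $\pi_0$.

*Step 1: $\ell_k$ controls the sensor error.* Choose $M$ with $B_i(|y|\le M)\ge1/2$ for all $i$. On the event $|y_k|\le M$, the entries of $r=q_k\odot u_k$ are at least some constant $\varepsilon'>0$. If also $\|\hat\pi_k-r\|_1\le\varepsilon'/2$, then (13) applies to $\hat\pi_k$ and $r$ with $c=\varepsilon'/2$. Thus, on this event,

$$\|\hat\pi_k-r\|_1\ge\frac{\varepsilon'}2\min\{1,\operatorname{osc}(\hat u_k-u_k)\}.$$

For every constant $c$, the orthogonal projection of $\hat u_k-u_k-c\mathbb 1$ onto $V$ is $\theta_k$. Hence $\operatorname{osc}(\hat u_k-u_k)\ge|\theta_k|/\sqrt X$. The event has probability at least $1/2$ given $\mathcal F_{k-1}$, so Pinsker's inequality gives

$$\mathbb E\ell_k\ge c_k\Theta_k,\qquad c_k=\frac{\varepsilon'^2}{16X(1+R_k+|a|)^2}. \tag{17}$$

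*Step 2: $\mu$ can stand in for $\pi_k$.* For $j\le k$, we have $\mathbb E[\pi_k\mid\mathcal F_j]=(P^T)^{k-j}\pi_j$. The decomposition of $P$ in A.1 then gives

$$\big|\mathbb E[\pi_k-\mu\mid\mathcal F_j]\big|\le2\kappa^{k-j}. \tag{18}$$

Write $\theta_k=-a+\sum_{1\le j<k}(\hat a_{j+1}-\hat a_j)$. The $j$th increment is $\mathcal F_j$-measurable and has norm at most $\sqrt2\eta_j$. Also, $\eta_j\le(k/j)\eta_k\le(1+k-j)\eta_k$. Therefore

$$\big|\mathbb E[(\pi_k-\mu)^T\theta_k]\big|\le2|a|\kappa^k+2\sqrt2\,\eta_k\sum_{m\ge1}(1+m)\kappa^m\le C\eta_k. \tag{19}$$

*Step 3: a Lyapunov function.* For all sufficiently large $k$, we have $R_k\ge|a|$, $c_k\gamma_k\ge1$ and $\kappa\le1-2/k$. In tuning *ii)*, the middle condition is what determines the threshold for $\gamma$. Projection is nonexpansive, so for such $k$,

$$\Theta_{k+1}\le\Theta_k-2\eta_k\mathbb E\big[(\hat\pi_k-\mu)^T\theta_k\big]+2\eta_k^2 .$$

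Combining this with (16), (17) and (19),

$$\Theta_{k+1}+2\eta_k\bar D_k\le(1-2c_k\eta_k)\Theta_k+2\kappa\eta_k\bar D_{k-1}+C\eta_k^2 .$$

Hence $W_k=\Theta_{k+1}+2\eta_k\bar D_k$ satisfies

$$W_k\le(1-2/k)W_{k-1}+C\gamma_k^2/k^2. \tag{20}$$

After multiplication by $k(k-1)$, this telescopes to $W_k\le C\gamma_k^2/k$. Thus $\Theta_k\le C\gamma_k^2/k$.

*Step 4: posteriors and observations.* By the Cauchy–Schwarz and Pinsker inequalities,

$$\mathbb E\big[(\hat\pi_k-\pi_k)^T\theta_k\big]\le\sqrt{2\bar D_k\Theta_k}\le\frac{1-\kappa}2\bar D_k+\frac{\Theta_k}{1-\kappa}. \tag{21}$$

So (16) implies $\bar D_k\le\frac{2\kappa}{1+\kappa}\bar D_{k-1}+C\Theta_k$. The coefficient is less than one, and iteration gives $\bar D_k\le C\gamma_k^2/k$. Together with (15), this proves (9).

*Step 5: the sensor.* Let $\varphi=f-B_if$, and set

$$S=\frac1N\sum_{k\le N}[\hat\pi_k]_i\,\varphi(\hat y_k),\qquad T=\frac1N\sum_{k\le N}[\hat\pi_k]_i .$$

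Then $\hat B_if-B_if=S/T$. Since $|S/T|\le2$, we have $\mu_i|S/T|\le|S|+2|T-\mu_i|$.

By (9), replacing $(\hat\pi_k,\hat y_k)$ with $(\pi_k,y_k)$ changes $S$ and $T$ by at most $C\gamma_N/\sqrt N$ in $L^1$. After this replacement, the terms of $S$ are bounded martingale differences, because their conditional means are $[p_k]_iB_i\varphi=0$. By (18), the terms of $T-\mu_i$ satisfy

$$\big|\mathbb E\big[[\pi_j-\mu]_i\,[\pi_k-\mu]_i\big]\big|\le2\kappa^{|k-j|}.$$

Both averages therefore have second moment $O(1/N)$, which proves (10). $\square$

### A.5 Proof of Theorem 3

Since $y_k\in K$, optimality in (11) gives $(\tilde z_k-H\hat\pi_k)^T(y_k-\hat y_k)\le0$. Hence

$$s_k\le w_k^T(\hat y_k-y_k)+(\hat\pi_k-\pi_k)^T\theta_k. \tag{22}$$

The quantity $\ell_k$ is the first-order Taylor remainder at $\hat u_k$ of the function $u\mapsto\log(q_k^Te^u)$, evaluated at $u_k$. So, for some $\bar u$ on the segment between these points,

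$$\ell_k=\tfrac12(\hat u_k-u_k)^T\,\Sigma(q_k\odot\bar u)\,(\hat u_k-u_k). \tag{23}$$

*Proof of i):* Here $\theta_k=0$ and $\bar u=H^T\bar y+a$ with $\bar y\in K$. The distribution $q_k\odot\bar u$ is a mixture of the distributions $(P^Te_i)\odot\bar u$. The covariance of a mixture dominates the average of the covariances, so $\ell_k\ge\frac v2|\hat y_k-y_k|^2$.

Let $U$ be the left-hand side of (12), and let $\Omega^2=\sum_{k\le N}\mathbb E|w_k|^2$. Summing (5), and using $\kappa\le1$ and (22), we get $\frac v2U^2\le\log X+\Omega U$. Solving this quadratic inequality gives (12).

*Proof of ii):* Now $\bar u$ ranges over a bounded set and $q_k\ge\varepsilon$, so the entries of $q_k\odot\bar u$ are bounded away from zero. The map $(y,\theta)\mapsto H^Ty+\theta$, taken modulo constants, is injective on $\mathbb R^d\times V$. Thus (23) gives

$$\ell_k\ge c|\theta_k|^2+2c|\hat y_k-y_k|^2$$

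for some $c>0$ that does not depend on $\gamma$ or $\sigma$. Use $w_k^T(\hat y_k-y_k)\le c|\hat y_k-y_k|^2+|w_k|^2/(4c)$ in (22). Lemma 1 then gives

$$\bar D_k+c\Theta_k+c\,\mathbb E|\hat y_k-y_k|^2\le\kappa\bar D_{k-1}+\mathbb E\big[(\hat\pi_k-\pi_k)^T\theta_k\big]+\frac{\sigma^2}{4c}. \tag{24}$$

This takes the place of (16) and (17), while (19) is unchanged. For $\gamma\ge\max(1,1/c)$, Step 3 of A.4 yields (20) with an extra term $C\sigma^2/k$. Telescoping gives $\Theta_k\le C(k^{-1}+\sigma^2)$.

Inserting (21) in (24) gives the same bound for $\bar D_k$, and then for $\mathbb E|\hat y_k-y_k|^2$. Finally, the replacement in Step 5 now costs $C(N^{-1/2}+\sigma)$. $\square$

### A.6 Proof of Theorem 4

Rescale so that $\tau=1$. Let $\mathcal G_k\subset\mathcal F_k$ be generated by $\{z_j\}_{j\le k}$. Let $f_k$ and $\bar f_k$ be the conditional laws of $y_k$ given $\mathcal F_{k-1}$ and $\mathcal G_{k-1}$, respectively. By stationarity, $J=\mathbb ED(f_k\|\bar f_k)$ does not depend on $k$. We first show that $J=0$.

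*Step 1: moving some noise into the signal.* Fix $\alpha\in(0,1)$. On an extended probability space, write $n_k=n_k'+n_k''$. Here $n'$ and $n''$ are white Gaussian sequences of variances $\alpha$ and $1-\alpha$, independent of each other and of the signal. Put $\xi_k=x_k+n_k'$, so that $y_k=\xi_k+n_k''$. Given the sequences $x$ and $n$, the mean of $n_k'$ is $\alpha n_k$. Therefore

$$\mathbb E[\xi_k\mid\mathcal F_k]=(1-\alpha)z_k+\alpha y_k. \tag{25}$$

Fix $N$, and treat $\xi=(\xi_1,\dots,\xi_N)$ as a static hidden state. For $0\le k\le N$, let $\pi_k$ be its law given $\mathcal F_k$. Let $\hat\pi_0$ be its unconditional law.

The entropy rate $\operatorname{Ent}_\infty$ of the stationary process $\{\xi_k\}$ is finite, since it lies between $\operatorname{Ent}(n_0')$ and $\operatorname{Ent}(\xi_0)$. By data processing and the chain rule,

$$\mathbb ED(\pi_0\|\hat\pi_0)\le I\big(\xi;\{\xi_j\}_{j\le0}\big)=\operatorname{Ent}(\xi_1,\dots,\xi_N)-N\operatorname{Ent}_\infty=o(N). \tag{26}$$

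*Step 2: a regularized inverse filter.* Let $\phi$ be the density of $n_k''$. Let $r_{k,t}$ be the probability measure proportional to $\phi(t-\xi_k)\,\hat\pi_{k-1}(d\xi)$, and let $m_k(t)$ be the mean of $\xi_k$ under it. The function $m_k$ is continuous and nondecreasing, so there is a unique $\hat y_k$ with

$$m_k(\hat y_k)+\alpha\hat y_k=(1-\alpha)z_k. \tag{27}$$

Set $\hat\pi_k=r_{k,\hat y_k}$. This measure is a function of $z_1,\dots,z_k$.

The logarithm of $d\hat\pi_k/dr_{k,y_k}$ equals $(\hat y_k-y_k)\xi_k/(1-\alpha)$ plus a constant, and is integrable under $\pi_k$ and $\hat\pi_k$. So (14) holds with integrals in place of sums. By (25) and (27),

$$s_k=\frac{\big(m_k(\hat y_k)-\mathbb E[\xi_k\mid\mathcal F_k]\big)(\hat y_k-y_k)}{1-\alpha}=\frac{\alpha}{1-\alpha}\,(y_k^2-\hat y_k^2).$$

Let $\hat f_k$ be the law with density $\int\phi(\cdot-\xi_k)\,\hat\pi_{k-1}(d\xi)$. Drop the terms $\ell_k$ and $\hat y_k^2$ from (14), and apply the chain rule as in A.1. This gives

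$$\mathbb ED_k+\mathbb ED(f_k\|\hat f_k)\le\mathbb ED_{k-1}+\frac{\alpha}{1-\alpha}\mathbb Ey_0^2 .$$

Since $\hat f_k$ is $\mathcal G_{k-1}$-measurable, $\mathbb ED(f_k\|\hat f_k)=J+\mathbb ED(\bar f_k\|\hat f_k)\ge J$. Sum over $k\le N$, divide by $N$, and let $N\to\infty$. By (26), $J\le\frac\alpha{1-\alpha}\mathbb Ey_0^2$. As $J$ does not depend on $\alpha$, it follows that $J=0$.

*Step 3: recovering the observation.* Let $\rho$ be the law of $x_0$ given $\mathcal F_{-1}$. Then $f_0$ is the convolution of $\rho$ with the standard Gaussian law. Since $J=0$, the law $f_0$ is $\mathcal G_{-1}$-measurable. Dividing characteristic functions shows that $\rho$ is too. By Bayes' formula, $z_0=\Phi_\rho(y_0)$, where

$$\Phi_\rho(y)=\frac{\int xe^{xy-x^2/2}\rho(dx)}{\int e^{xy-x^2/2}\rho(dx)} .$$

The derivative of $\Phi_\rho$ is the variance of the tilted measure, which is positive unless $\rho$ is a point mass. Under the variance condition, $y_0=\Phi_\rho^{-1}(z_0)$ is therefore $\mathcal G_0$-measurable. Stationarity gives $\mathcal G_k=\mathcal F_k$.

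Conversely, suppose that $\rho$ is a point mass on an event $A\in\mathcal F_{-1}$ of positive probability. On $A$, the report $z_0$ is determined by $\mathcal F_{-1}$. If $y_0$ were $\mathcal G_0$-measurable, it would also be determined by $\mathcal F_{-1}$ on $A$. This is impossible, because $f_0$ has a density. $\square$

### A.7 Proof of Theorem 5

Theorem 4, applied to the signal $h_{x_k}$, shows that *ii)* implies *i)*. If $g$ is constant, then *i)* clearly fails. It remains to treat non-affine $g$.

*Case 1: $g$ is not monotone.* Take $P=\mathbb 1\mathbb 1^T/X$. Then the $y_k$ are independent, and $\zeta_k=\Phi(y_k)$ for a real-analytic function $\Phi$. As $\tau\to0$, we have $\Phi(h_i)\to g_i$. For small $\tau$, the function $\Phi$ is thus not monotone and has a strict local extremum.

Two intervals, one on each side of this extremum, are mapped diffeomorphically onto the same interval. Hence $y_0$ is not almost surely a function of $\zeta_0$. The earlier reports are independent of $y_0$, so *i)* fails.

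*Case 2: $g$ is monotone.* We construct a model in which the inverse recursion expands errors, and then deduce a loss of information.

*Step 1: the model.* By affine changes, assume that $g$ is nondecreasing, $g_1=h_1=0$ and $g_X=h_X=1$. Choose a state $m$ with $g_m\ne h_m$, and a number $\omega$ strictly between $g_m$ and $h_m$. Now subtract constants from $g$ and $h$ so that $g_m=h_m=0$.

Under $(1-\omega)e_1+\omega e_X$, the means of $g$ and $h$ have opposite signs. A small perturbation gives a probability vector $\rho$, vanishing exactly at $m$, with

$$(g^T\rho)(h^T\rho)<0,\qquad c_0=\operatorname{Cov}_\rho(g,h)>0 .$$

Choose $\delta\in(0,1/2)$ so small that

$$(1-2\delta)c_0>c_0+\tfrac12(g^T\rho)(h^T\rho). \tag{28}$$

Let row $m$ of $P$ be $((1-\delta)e_m+\delta\rho)^T$, and let every other row be $(\delta e_m+(1-\delta)\rho)^T$. Then $P>0$, and the predicted distribution has the form

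$$p_k=r_ke_m+(1-r_k)\rho,\qquad r_k\in[\delta,1-\delta].$$

*Step 2: the inverse recursion.* Put $t_k=y_k/\tau^2$, $a_i=-h_i^2/(2\tau^2)$ and $L(t)=\log(\rho^Te^{th+a})$. Let $\bar g(t)$, $\bar h(t)$ and $c(t)$ be the means and the covariance of $g$ and $h$ under $\rho\odot(th+a)$. Thus $L'=\bar h$ and $\bar g'=c$. With $r=r_k$, $t=t_k$ and $b=[\pi_k]_m$, the filter reads

$$b=\frac{r}{r+(1-r)e^{L(t)}},\qquad \zeta_k=(1-b)\bar g(t),\qquad r_{k+1}=\delta+(1-2\delta)b .$$

Differentiation gives

$$\partial_rb=\frac{b(1-b)}{r(1-r)},\qquad \partial_tb=-b(1-b)\bar h,\qquad \partial_t\zeta_k=(1-b)(c+b\bar g\bar h)=\operatorname{Cov}_{\pi_k}(g,h).$$

Since $g$ and $h$ are nondecreasing with range of length one, every probability vector $p$ satisfies

$$[p]_1[p]_X\le\operatorname{Cov}_p(g,h)\le1. \tag{29}$$

For each $r$, the map $t\mapsto\zeta_k$ is therefore a diffeomorphism from $\mathbb R$ onto $(g_1,g_X)$. Eliminating $t$ gives $r_{k+1}=F(r_k,\zeta_k)$ for a smooth function $F$. Using $\partial_r\zeta_k=-\bar g\,\partial_rb$, we find

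$$\partial_rF=(1-2\delta)\,\frac{b(1-b)}{r(1-r)}\cdot\frac{c}{c+b\bar g\bar h}>0. \tag{30}$$

*Step 3: expansion.* For $\tau\ge1$, the entries of $\pi_k$ and the nonzero entries of $\rho\odot(th+a)$ are at least $e^{-|t|}/C$. By (29), the logarithms of $b$, $1-b$, $c$, $\partial_t\zeta_k$ and $\partial_rF$ all have absolute value at most $C(1+|t|)$, uniformly in $\tau\ge1$.

Let $\tau\to\infty$. Then $t_0\to0$ in $L^2$ and $a\to0$, so $\mathbb E|L(t_0)|\to0$. Since $|b-r|\le|L(t)|$, stationarity gives

$$\mathbb E\big|r_0-\tfrac12\big|\le(1-2\delta)\Big(\mathbb E\big|r_0-\tfrac12\big|+\mathbb E|L(t_0)|\Big).$$

Hence $r_0$ and $b$ tend to $1/2$ in probability. By (30) and uniform integrability,

$$\lambda:=\mathbb E\log\partial_rF(r_0,\zeta_0)\ \longrightarrow\ \log\frac{(1-2\delta)c_0}{c_0+\frac12(g^T\rho)(h^T\rho)} .$$

The denominator is twice the covariance of $g$ and $h$ under $(e_m+\rho)/2$, so it is positive. By (28), the limit is positive too. Fix $\tau\ge1$ with $\lambda>0$.

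*Step 4: finiteness of the entropies.* Given $r_0$, the variable $t_0$ has a Gaussian mixture density, with bounded height and bounded entropy. The report $\zeta_0$ is a diffeomorphic image of $t_0$ with integrable log-derivative, so $\operatorname{Ent}(\zeta_0\mid r_0)$ is finite. Since $\zeta_0$ is bounded, $I(r_0;\zeta_0)<\infty$.

The function $\bar h$ has positive derivative and increases from $h_1<0$ to $h_X>0$. It thus has a single, simple zero, and $\log|\bar h(t_0)|$ is integrable. Given $r_0$, the variable $r_1$ is a monotone function of $t_0$ on each side of that zero. Conditioning on the side gives

$$\operatorname{Ent}(r_1)\ge\operatorname{Ent}(t_0\mid r_0)-\log2+\mathbb E\log\big|(1-2\delta)\,\partial_tb\big|>-\infty .$$

By stationarity and boundedness, $\operatorname{Ent}(r_0)$ is finite.

*Step 5: the entropy balance.* Let $Z_N=(\zeta_{-N},\dots,\zeta_{-1})$, with $Z_0$ empty, and let $S_N=\operatorname{Ent}(r_0\mid Z_N)$. Given $r_0$, the report $\zeta_0$ is independent of $Z_N$. Hence

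$$I_N:=I(r_0;\zeta_0\mid Z_N)=I(r_0;\zeta_0)-I(Z_N;\zeta_0)<\infty .$$

Stationarity and the increasing change of variables $r_1=F(r_0,\zeta_0)$ give

$$S_{N+1}=\operatorname{Ent}(r_1\mid Z_N,\zeta_0)=\operatorname{Ent}(r_0\mid Z_N,\zeta_0)+\lambda=S_N-I_N+\lambda .$$

By induction, every $S_N$ is finite. Conditioning reduces entropy, so $S_{N+1}\le S_N$, and therefore $I_N\ge\lambda$. Letting $N\to\infty$,

$$I(r_0;\zeta_0)\ge I\big(\{\zeta_j\}_{j<0};\zeta_0\big)+\lambda .$$

By data processing, $r_0$ cannot be a function of $\{\zeta_j\}_{j<0}$. But $r_0$ is $\mathcal F_{-1}$-measurable, so *i)* fails. $\square$
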